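# The Exact Penalty Threshold of Smooth Invex and Convex Fuzzy Optimization Problems as a Function of the Membership Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** - Each α-cut of an optimization problem with a fuzzy objective function has its own threshold, above which the absolute value penalty function is exact. We ask what the nestedness of the cuts forces on this threshold as a function of α. We consider problems in $n$ variables with a compact feasible set, linearly independent active constraint gradients, and gradients that are locally Lipschitz uniformly in α. If the problem is invex, with a kernel that may depend on α, then the threshold has finite $(n+1)$-variation. Conversely, every nonnegative function of finite $p$-variation, $p<n+1$, with the one-sided continuity of α-cuts is the threshold of such a problem. For convex problems the critical exponent is again $n+1$ if $n\le 2$, but in general it lies between constant multiples of $n^{1/3}$ and $\sqrt{n\ln(n+1)}$.

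**Key-Words:** - fuzzy optimization, α-cut, absolute value exact penalty function, threshold of the penalty parameter, Lagrange multiplier, invex fuzzy function, $p$-variation.

## 1 Introduction

Since the work of Bellman and Zadeh [1], imprecise data in decision problems have often been described by fuzzy sets. A problem with a fuzzy objective function is usually studied through its α-cuts, which form a nested family of interval-valued problems. Karush-Kuhn-Tucker conditions have been obtained in this way under convexity, invexity and weaker hypotheses (see, for example, [2], [3], [4]). Their multipliers depend on α.

Multipliers also govern the absolute value exact penalty method. For crisp problems, their relation to the least exact penalty parameter is classical (see [5], [6]), and exactness results are known for interval-valued and vector problems, [7], [8]. Antczak [9] carried the method over to invex fuzzy problems. In Section 7 of that paper he computes, for a linear example, the ranges $[1,4]$, $[3/2,3]$ and $\{2\}$ of the multiplier at the levels $0$, $1/2$ and $1$. He infers that the threshold generally becomes smaller as the level rises.

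This observation leads to the question studied here: *which functions of α occur as thresholds?* To our knowledge, it has not been considered before. Perturbation theory [10] bounds the change of a multiplier by the size of a perturbation. However, the cuts of a fuzzy mapping are only pointwise monotone in α, and the uniform distances between successive cuts need not be summable.

We answer the question up to the endpoint exponent, under the smoothness, compactness and constraint qualification hypotheses (A1) and (A2) below. For invex problems in $n$ variables, the threshold need not be monotone, but it has finite $(n+1)$-variation (Theorem 1). Every nonnegative, suitably one-sided continuous function of finite $p$-variation with $p<n+1$ occurs (Theorem 2). As in Example 1 and Remark 3 of [9], the invexity kernel may depend on α, and Theorem 2 uses this freedom when $n\ge3$. For convex problems, the critical exponent still tends to infinity with $n$, but it is $O(\sqrt{n\ln(n+1)})$ (Theorems 3 and 4). Thus, in high dimension, the threshold function alone can reveal that an invex problem is not convex.

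## 2 Notations and Preliminaries

We call a function of $\alpha\in[0,1]$ *admissible* if it is left-continuous on $(0,1]$ and right-continuous at $0$. By [11], intervals $[f^L_\alpha(x),f^R_\alpha(x)]$ are the α-cuts of a fuzzy mapping $\tilde f:R^n\to\mathcal F(R)$ exactly when, for each $x$, both endpoints are admissible, $f^L_\alpha(x)$ is nondecreasing in α, $f^R_\alpha(x)$ is nonincreasing in α, and $f^L_1(x)\le f^R_1(x)$. We consider the problem

$$\tilde f(x)\to\min,\qquad x\in\Omega=\{x\in R^n: g_j(x)\le0,\ j=1,\dots,m\}.\tag{FO}$$

Put $g=(g_1,\dots,g_m)$ and $g^+=\sum_j\max\{0,g_j\}$. The cut $(FO_\alpha)$ is the problem of minimizing $[f^L_\alpha,f^R_\alpha]$ on Ω. The penalized cut $(FP_\alpha(\rho))$ of [9] is the problem of minimizing $[f^L_\alpha+\rho g^+,f^R_\alpha+\rho g^+]$ on $R^n$. In either problem, a point is *nondominated* if no competitor makes one endpoint smaller without making the other larger.

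**Definition 1.** The *threshold* $\bar\rho(\alpha)$ is the infimum of all $r\ge0$ such that $(FO_\alpha)$ and $(FP_\alpha(\rho))$ have the same nondominated solutions for every $\rho>r$.

**Definition 2.** Let $p\ge1$. A function φ on $[0,1]$ has *finite $p$-variation* if the sums $\sum_i|\varphi(\alpha_{i+1})-\varphi(\alpha_i)|^p$ are bounded over all finite increasing sequences $(\alpha_i)$.

A differentiable function $h$ is *invex* with respect to the kernel η if $h(y)-h(x)\ge\nabla h(x)^T\eta(y,x)$ for all $x,y\in R^n$.

**Proposition 1.** [12] Finitely many differentiable functions are invex with respect to one kernel if and only if, for each nonnegative linear combination of them, every stationary point is a global minimizer.

**Definition 3.** We call (FO) a *regular invex problem* if the following hold.

- (A1) The functions $f^L_\alpha,f^R_\alpha,g_j$ are differentiable. On each bounded set, their gradients are Lipschitz with a constant independent of α.
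- (A2) Ω is nonempty and compact. At each of its points, the gradients of the active constraints are linearly independent.
- (A3) For each α, the functions $f^L_\alpha,f^R_\alpha,g_1,\dots,g_m$ are invex with respect to one kernel $\eta_\alpha$.

It is a *regular convex problem* if, in addition, all these functions are convex.

Positive constants $C,c$ may depend on the problem, but not on levels or weights. Constants $C_0,C_1,c_0,c_1$ are absolute. All endpoint functions lie between $f^L_0$ and $f^R_0$. Hence, by (A1), their values and gradients are uniformly bounded on bounded sets.

Fix a closed ball $B$ containing Ω in its interior. We use three standard facts.

First, let $\phi\ge0$, and let $\nabla\phi$ be $L$-Lipschitz and bounded by $L$ within distance 1 of $B$. Evaluating φ at $x-\nabla\phi(x)/L$ gives Glaeser's inequality [13]:

$$|\nabla\phi(x)|^2\le2L\phi(x),\qquad x\in B.\tag{1}$$

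In particular, $\sqrt\phi$ is Lipschitz on $B$ with a constant depending only on $L$.

Second, (A2) and compactness give

$$\|z\|_\infty\le C\Big(\Big|\sum_jz_j\nabla g_j(x)\Big|+\sum_j|z_jg_j(x)|\Big),\qquad x\in\Omega,\ z\in R^m.\tag{2}$$

Third, by (A2), Ω is locally $C^1$-diffeomorphic to sets $R^{n-k}\times(-\infty,0]^k$. Thus the surface measure $S$ on $\partial\Omega$ (the counting measure if $n=1$) satisfies

$$S(\{y\in\partial\Omega:|y-x|\le r\})\ge cr^{n-1},\qquad x\in\partial\Omega,\ 0<r\le1.\tag{3}$$

## 3 The Threshold of an α-Cut and its Lagrange Multipliers

In this section, (FO) is a regular invex problem. For $\theta\in[0,1]$, put $h_{\alpha,\theta}=\theta f^L_\alpha+(1-\theta)f^R_\alpha$. A *KKT pair* of a function $h$ is a pair $(x,v)\in\Omega\times R^m_+$ with $\nabla h(x)+\sum_jv_j\nabla g_j(x)=0$ and $v^Tg(x)=0$.

**Lemma 1.** The function $h=h_{\alpha,\theta}$ has a KKT pair $(x,v)$, and $\phi=h+v^Tg-h(x)$ is nonnegative on $R^n$. The vector $v=v(\alpha,\theta)$ is the same for all KKT pairs of $h$ and is bounded uniformly in α and θ.

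**Proof.** By (A2), a minimizer of $h$ on Ω gives a KKT pair. The bound follows from (2), and $\phi\ge0$ follows from Proposition 1. For $y\in\Omega$,

$$\phi(y)+\sum_jv_j|g_j(y)|=h(y)-h(x).\tag{4}$$

Hence every KKT point minimizes $h$ on Ω. If $(y,v')$ is another KKT pair, then both terms on the left of (4) vanish. Thus $\nabla\phi(y)=0$, and (2) at $y$ gives $v=v'$. ∎

Write $\mu(\alpha,\theta)=\|v(\alpha,\theta)\|_\infty$. Square-root estimates of the following kind are familiar from [10]. What matters here is that the two functions are compared only on the boundary.

**Lemma 2.** Let $h=h_{\alpha,\theta}$ and $h'=h_{\beta,\theta'}$. If $|h-h'|\le\delta^2$ and $|\nabla h-\nabla h'|\le\delta$ on $\partial\Omega$, then $|\mu(\alpha,\theta)-\mu(\beta,\theta')|\le C\delta$.

**Proof.** Since μ is bounded, we may assume $\delta\le1$. Let $x,v,\phi$ belong to $h$ as in Lemma 1, and choose $j$ with $v_j=\mu(\alpha,\theta)$. By symmetry, it suffices to prove $\mu(\beta,\theta')\ge v_j-C\delta$ when $v_j>0$.

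In this case, $x$ lies in the face $\{y\in\Omega:g_j(y)=0\}\subset\partial\Omega$. Let $y$ minimize $h'$ on this face. By (A2), there is $z\in R^m$ with

$$\nabla h'(y)+\sum_iz_i\nabla g_i(y)=0,\qquad z_ig_i(y)=0\ \text{ for all } i,\qquad z_i\ge0\ \text{ for } i\ne j.$$

Since $h'(y)\le h'(x)$, the right side of (4) is at most $2\delta^2$. Hence $\sum_i|(v_i-z_i)g_i(y)|\le2\delta^2$ and, by (1), $|\nabla\phi(y)|\le C\delta$. Moreover,

$$\sum_i(v_i-z_i)\nabla g_i(y)=\nabla\phi(y)+\nabla h'(y)-\nabla h(y).$$

So (2) gives $\|v-z\|_\infty\le C\delta$. If $v_j\le C\delta$, there is nothing to prove. Otherwise $z_j>0$, so $(y,z)$ is a KKT pair of $h'$ and $\mu(\beta,\theta')\ge z_j\ge v_j-C\delta$. ∎

In particular,

$$|\mu(\alpha,\theta)-\mu(\alpha,\theta')|\le C|\theta-\theta'|^{1/2}.\tag{5}$$

The next result is a two-objective form of the classical relation in [5], [6]. It identifies the threshold with the largest normalized multiplier, which is the quantity examined in Section 7 of [9].

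**Proposition 2.** $\bar\rho(\alpha)=\max_{\theta\in[0,1]}\mu(\alpha,\theta)$.

**Proof.** Let $\rho>\max_\theta\mu(\alpha,\theta)$ and $x\notin\Omega$. Let $y$ minimize $\max\{f^L_\alpha-f^L_\alpha(x),f^R_\alpha-f^R_\alpha(x)\}$ on Ω. The multiplier rule for this minimax problem gives θ and $v$ such that $(y,v)$ is a KKT pair of $h=h_{\alpha,\theta}$ and the minimal value equals $h(y)-h(x)$. By Lemma 1,

$$h(y)-h(x)\le v^Tg(x)<\rho g^+(x).$$

Thus, in $(FP_\alpha(\rho))$, every infeasible point is dominated by a feasible one. By transitivity, the two sets of nondominated solutions coincide.

Conversely, let $0<\theta<1$, $\mu(\alpha,\theta)>0$ and $h=h_{\alpha,\theta}$. Let $x_k$ minimize $h+\frac k2(g^+)^2$ on $B$. Along a subsequence, $x_k$ tends to a minimizer of $h$ on Ω, so it is eventually interior to $B$. Put $\rho_k=kg^+(x_k)$. Stationarity gives $v^k\in[0,\rho_k]^m$ with

$$\nabla h(x_k)+\sum_jv^k_j\nabla g_j(x_k)=0,$$

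where $v^k_j=0$ if $g_j(x_k)<0$, and $v^k_j=\rho_k$ if $g_j(x_k)>0$.

By (A2), $v^k\to v(\alpha,\theta)$. Hence $\rho_k=\|v^k\|_\infty\to\mu(\alpha,\theta)$, and $x_k\notin\Omega$ for large $k$. By Proposition 1, $x_k$ minimizes $h+(v^k)^Tg$ on $R^n$. This function lies below $h+\rho_kg^+$ and equals it at $x_k$. So $x_k$ is an infeasible nondominated solution of $(FP_\alpha(\rho_k))$, and $\bar\rho(\alpha)\ge\mu(\alpha,\theta)$. By (5), the same holds for $\theta=0,1$. ∎

## 4 The Variation of the Threshold for Invex Fuzzy Optimization Problems

We now show that each change of the threshold requires a loss of width of the cuts on the boundary of the feasible set.

**Theorem 1.** Let (FO) be a regular invex problem in $n$ variables, and put $\omega(\alpha)=\int_{\partial\Omega}(f^R_\alpha-f^L_\alpha)\,dS$. Then

$$|\bar\rho(\beta)-\bar\rho(\alpha)|^{n+1}\le C\big(\omega(\alpha)-\omega(\beta)\big),\qquad0\le\alpha<\beta\le1.\tag{6}$$

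In particular, $\bar\rho$ has finite $(n+1)$-variation.

**Proof.** Put $\Delta=(f^L_\beta-f^L_\alpha)+(f^R_\alpha-f^R_\beta)$ and $\delta=\max_{\partial\Omega}\sqrt\Delta$. Both summands of Δ are nonnegative on $R^n$. Applying (1) to each, we obtain, for every θ,

$$|h_{\alpha,\theta}-h_{\beta,\theta}|\le\delta^2,\qquad|\nabla h_{\alpha,\theta}-\nabla h_{\beta,\theta}|\le C\delta\qquad\text{on }\partial\Omega.$$

Lemma 2 and Proposition 2 give $|\bar\rho(\beta)-\bar\rho(\alpha)|\le C\delta$.

By (1), $\Delta\ge\delta^2/4$ at all boundary points within distance $c\delta$ of a point where the maximum is attained. As δ is bounded, (3) yields $\omega(\alpha)-\omega(\beta)=\int_{\partial\Omega}\Delta\,dS\ge c\delta^{n+1}$. This proves (6), whose right side telescopes over any partition. ∎

**Example 1.** Assumption (A1) cannot be dropped. Let $n=1$, $g_1(x)=x$ and $g_2(x)=-1-x$. Let $d(\alpha)$ be the distance from α to $E=\{0,1,\frac12,\frac13,\dots\}$. The cuts

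$$\big[\,|x-d(\alpha)|-(1-\alpha),\ |x-d(\alpha)|+(1-\alpha)\,\big]$$

define a convex Lipschitz fuzzy mapping. Its threshold is $0$ on $E$ and $1$ elsewhere, so it has infinite $p$-variation for every $p$.

## 5 Invex Fuzzy Optimization Problems with a Prescribed Threshold

We next prove that the exponent $n+1$ is optimal in every dimension.

**Theorem 2.** Let $1\le p<n+1$, and let $\varphi:[0,1]\to[0,\infty)$ be admissible and of finite $p$-variation. Then φ is the threshold of a regular invex problem in $n$ variables with a single convex constraint. If $n\le2$, the problem can be chosen convex.

**Proof.** *Step 1: reduction to a Hölder function.* We use the standard reparametrization by variation (see [14]). Let $\tau_0(\alpha)$ be the supremum of the sums in Definition 2 over $[0,\alpha]$. Put $\tau(0)=0$ and $\tau(\alpha)=\tau_0(\alpha-)-\tau_0(0+)$ for $\alpha>0$. Then τ is nondecreasing and admissible, and $|\varphi(\beta)-\varphi(\alpha)|^p\le\tau(\beta)-\tau(\alpha)$ for $\alpha<\beta$.

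Rescale τ to take values in $[0,1]$. By Hölder extension, $\varphi=\psi\circ\tau$ for a nonnegative $1/p$-Hölder function ψ on $[0,1]$. Replacing the level α by $\tau(\alpha)$ preserves regular invex and regular convex problems. So it suffices to realize ψ. Since the threshold scales with the objective, we may multiply ψ by a small positive constant.

*Step 2: a tree of cubes.* Choose an integer $M$ such that $N=M^{n+1}>(2M)^p$. Put $\lambda=N^{-1/p}<1/(2M)$ and $r_k=(2M)^{-k}$. We denote the last coordinate of $y\in R^n$ by $t$.

To each word σ of length $k$ over $\{0,\dots,N-1\}$ we assign a closed cube $Q_\sigma$ of half-side $r_k$ centred on $\{t=0\}$. Its *core* is the concentric cube of half the size. Start with $Q_\emptyset=[-1,1]^n$. The core of $Q_\sigma$ contains $M^{n-1}$ cubes of half-side $r_{k+1}$, centred on $\{t=0\}$, with disjoint interiors. Assign each of them to $M^2$ of the $N$ words $\sigma i$.

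Let χ be a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. If $Q_\sigma$ has centre $z$, put $\chi_\sigma(y)=\prod_l\chi((y_l-z_l)/r_k)$. Then

$$\chi_{\sigma i}\le\chi_\sigma,\qquad\sum_i\chi_{\sigma i}\le M^2\chi_\sigma.\tag{7}$$

Write $\alpha=\sum_{k\ge1}\alpha_kN^{-k}$, using the nonterminating expansion if $\alpha>0$. Let $\alpha|k$ be the word of the first $k$ digits. Put

$$m_\sigma=\inf\{\psi(\alpha):\alpha|k=\sigma\},\qquad a_\emptyset=m_\emptyset,\qquad a_{\sigma i}=m_{\sigma i}-m_\sigma.$$

Then $\sum_{k\ge0}a_{\alpha|k}=\psi(\alpha)$ and $0\le a_{\alpha|k}\le\varepsilon\lambda^k$, where ε is as small as we wish by Step 1. With $b_k=\varepsilon\lambda^kr_k$, define

$$D_\alpha=\sum_{k\ge0}a_{\alpha|k}\,(t+r_k)\,\chi_{\alpha|k},\qquad V_\alpha=8\sum_{k\ge1}b_k\Big(\chi_{\alpha|k}+2\sum_{i<\alpha_k}\chi_{(\alpha|k-1)i}\Big).$$

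The function $D_\alpha$ will produce the multiplier, and $V_\alpha$ will keep the cuts nested. Both vanish outside $Q_\emptyset$. Their $k$-th terms have $C^2$-norm $O(\varepsilon(2M\lambda)^k)$. We fix ε so that the values, gradients and Hessians of $D_\alpha$ and $V_\alpha$ have norm at most $1/10$.

Let $\alpha<\beta$ first differ in the $k$-th digit. The terms of index less than $k$ agree. The $k$-th term of $V_\beta$ exceeds that of $V_\alpha$ by at least $8b_k(\chi_{\alpha|k}+\chi_{\beta|k})$. Since $b_{l+1}\le b_l/(4M^2)$, (7) bounds the later terms of $V_\alpha$ in total by $\frac{16}3b_k\chi_{\alpha|k}$. The $l$-th term of $D_\alpha$ lies between $0$ and $2b_l\chi_{\alpha|l}$. Consequently,

$$V_\beta-V_\alpha\ge\tfrac83b_k(\chi_{\alpha|k}+\chi_{\beta|k})\ge|D_\beta-D_\alpha|.\tag{8}$$

Let $y_*$ be the common point of the cubes $Q_{\alpha|k}$. It lies in all their cores. Every $\chi_\sigma$ occurring in $D_\alpha$ or $V_\alpha$ equals $0$ or $1$ at $y_*$, so its gradient vanishes there. Since also $\chi'(0)=0$,

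$$\nabla D_\alpha(y_*)=\psi(\alpha)e_n,\quad\nabla V_\alpha(y_*)=0;\qquad\partial_tD_\alpha\le\psi(\alpha),\quad\partial_tV_\alpha=0\ \text{ on }\{t=0\}.\tag{9}$$

We take the constraint $g(y)=t+\sum_l\max\{0,|y_l|-5\}^2$. It is convex and coercive and takes negative values, so (A2) holds.

*Step 3: the fuzzy mapping for $n\ge3$.* Write $y=(w,u,t)\in R\times R^{n-2}\times R$ and $y_*=(w_*,u_*,0)$. Let $U_\sigma$ be the projection of $Q_\sigma$ to the $u$-space. Let $n_k(\alpha)$ be the number of words of length $k$ lexicographically greater than $\alpha|k$. Put

$$\Psi_\alpha(u)=\sum_{k\ge1}(2N)^{-k}\big(1-e^{-\operatorname{dist}(u,U_{\alpha|k})^2}\big),\qquad T_\alpha=\sum_{k\ge1}(2N)^{-k}n_k(\alpha).$$

Termwise comparison gives $|\Psi_\beta-\Psi_\alpha|\le T_\alpha-T_\beta$ for $\alpha<\beta$. Define

$$H_\alpha=w^2+t^2-D_\alpha+\Psi_\alpha,\qquad W_\alpha=\tfrac12(w+5)^2+T_\alpha,\qquad\Phi_\alpha(y)=y+V_\alpha(y)e_1.$$

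The map $\Phi_\alpha$ is a diffeomorphism of $R^n$, and its inverse has uniformly bounded first and second derivatives. It preserves $u$, $t$ and $Q_\emptyset$, and it is the identity outside $Q_\emptyset$. Hence $g\circ\Phi_\alpha=g$. Put

$$f^L_\alpha=(H_\alpha-W_\alpha)\circ\Phi_\alpha^{-1},\qquad f^R_\alpha=(H_\alpha+W_\alpha)\circ\Phi_\alpha^{-1}.$$

Then (A1) holds and $f^L_\alpha\le f^R_\alpha$. All series converge uniformly, and $\beta|k$ eventually equals $\alpha|k$ as $\beta\uparrow\alpha$ or $\beta\downarrow\alpha=0$. So the endpoints are admissible.

To check nestedness, let $\alpha<\beta$ and $\Phi_\alpha(y)=\Phi_\beta(y')$, where $y=(w,u,t)$ and $y'=(w',u,t)$. Then

$$0\le V_\beta(y')-V_\alpha(y')=w-w'+V_\alpha(y)-V_\alpha(y').$$

So $w\ge w'$, and the displayed quantity is at most $\frac{11}{10}(w-w')$. Either $w=w'$, or both lie in $[-1,1]$. In both cases (8) gives

$$|H_\alpha(y)-H_\beta(y')|\le\big(2+\tfrac1{10}+\tfrac{11}{10}\big)(w-w')+T_\alpha-T_\beta\le W_\alpha(y)-W_\beta(y'),$$

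because $\partial_wW_\alpha\ge4$ for $|w|\le1$. Thus the cuts are nested.

*Step 4: invexity.* Invexity and multipliers are unchanged by a diffeomorphism, so we work in the variable $y$. Since $g$ is convex, by Proposition 1 it suffices to consider the functions

$$G=H_\alpha+sW_\alpha+vg,\qquad s=1-2\theta\in[-1,1],\quad v\ge0.$$

Fix $(w,t)$ and move $u$ along a ray starting at $u_*$. Since $y_*$ lies in all cores, each term of $D_\alpha$ is nonincreasing along the ray. The function $g$ is nondecreasing along it. Finally, $\Psi_\alpha$ has a positive derivative along the ray at every $u\ne u_*$, because such a point lies outside $U_{\alpha|k}$ for large $k$.

Therefore $G(w,u,t)\ge G(w,u_*,t)$, and every stationary point of $G$ lies in the plane $u=u_*$. On this plane, $G$ equals $q_s-D_\alpha+vg$ up to a constant, where

$$q_s(w,t)=w^2+t^2+\tfrac s2(w+5)^2.$$

The Hessian of $q_s$ is at least the identity, so this restriction is convex. Hence stationary points of $G$ are global minimizers, and (A3) holds.

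*Step 5: the threshold.* Let $(y,v)$ be a KKT pair of $H_\alpha+sW_\alpha$ with $v>0$. Then $g(y)=0$ and $u=u_*$.

Suppose that $y\notin Q_\emptyset$. Then $D_\alpha$ vanishes near $y$, so $(w,t)$ minimizes $q_s$ subject to $g(w,u_*,t)\le0$. The unconstrained minimizer $(-5s/(2+s),0)$ of $q_s$ is feasible, so it equals $(w,t)$. Stationarity in $t$ now gives $v=0$, a contradiction.

Hence $y\in Q_\emptyset$ and $t=0$, and (9) gives $v=\partial_tD_\alpha(y)\le\psi(\alpha)$. Also by (9), $(y_*,\psi(\alpha))$ is a KKT pair for $s=-2w_*/(w_*+5)\in[-1,1]$. Proposition 2 yields $\bar\rho=\psi$.

*Step 6: the case $n\le2$.* Omit $u$, $\Psi_\alpha$ and $T_\alpha$. If $n=1$, also omit all terms containing $w$. With no change of variables, put

$$f^L_\alpha=H_\alpha-(W_\alpha+1-V_\alpha),\qquad f^R_\alpha=H_\alpha+(W_\alpha+1-V_\alpha).$$

These functions are convex by the Hessian bounds, and the cuts are nested by (8). By (9), the term $V_\alpha$ does not affect Step 5. ∎

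**Example 2.** By Theorem 2, the increasing function $\varphi(\alpha)=\alpha$ is the threshold of a regular convex problem in one variable. The absolute value of a Brownian path almost surely has finite $p$-variation exactly for $p>2$. It is therefore the threshold of a regular convex problem in two variables but, by Theorem 1, of no regular invex problem in one variable.

## 6 The Variation of the Threshold for Convex Fuzzy Optimization Problems

In high dimension, convexity imposes a much stronger restriction than (6). The reason is that changes of the multiplier are controlled by a skew-symmetric function of small rank.

**Lemma 3.** Let (FO) be a regular convex problem and $\theta\in[0,1]$. There are vectors $X_\alpha,Y_\alpha\in R^{2n+2}$ of norm at most $C$ such that $K(\alpha,\beta)=X_\alpha^TY_\beta$ is skew-symmetric and

$$K(\alpha,\beta)\ge c\,|\mu(\beta,\theta)-\mu(\alpha,\theta)|^2\qquad\text{for }\alpha\le\beta.$$

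**Proof.** Put $a_\alpha=\theta f^L_\alpha$ and $b_\alpha=(1-\theta)f^R_\alpha$. Fix KKT pairs $(x_\alpha,v_\alpha)$ of $a_\alpha+b_\alpha$. Let $\xi_\alpha=\nabla a_\alpha(x_\alpha)$, $z_\alpha=a_\alpha(x_\alpha)-b_\alpha(x_\alpha)$, and

$$K(\alpha,\beta)=z_\beta-z_\alpha-(\xi_\alpha+\xi_\beta)^T(x_\beta-x_\alpha).$$

This function is skew-symmetric, and expanding the product gives the required factorization. For $\alpha\le\beta$, convexity, nestedness and the KKT conditions show that

$$\phi_1(x)=a_\beta(x)-a_\alpha(x_\alpha)-\xi_\alpha^T(x-x_\alpha),$$
$$\phi_2(x)=b_\alpha(x)+v_\beta^Tg(x)-b_\beta(x_\beta)+\xi_\beta^T(x-x_\beta)$$

are nonnegative on $R^n$. Direct computation gives

$$K(\alpha,\beta)=\phi_1(x_\beta)+\phi_2(x_\alpha)+\sum_j|(v_\beta-v_\alpha)_j\,g_j(x_\alpha)|,$$
$$\nabla\phi_2(x_\alpha)-\nabla\phi_1(x_\beta)=\sum_j(v_\beta-v_\alpha)_j\nabla g_j(x_\alpha).$$

Since $K$ is bounded, (1) and (2) yield $\|v_\beta-v_\alpha\|_\infty\le C\sqrt{K(\alpha,\beta)}$. ∎

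The function $K$ is a vertical displacement in a Heisenberg group. In the first such group, Antonelli and Young [15] showed that curves satisfying a related positivity condition can have Hausdorff dimension above two. Here we need an upper bound in high dimension.

For a matrix $K$, let $\gamma_2(K)$ be the minimum of $\max_i|a_i|\max_j|b_j|$ over all factorizations $K_{ij}=a_i^Tb_j$. This is a norm, and it dominates every $|K_{ij}|$. The next proof combines three known devices: Hilbert's inequality as a test for triangular sign patterns [16], [17], random Gaussian tilts of a measure [18], and the polynomial estimate of a first Hermite component from the theory of K-convexity [19].

**Lemma 4.** For each $d\ge2$ there is $q\le C_0\sqrt{d\ln d}$ with the following property. Every skew-symmetric $N\times N$ matrix $K$ of rank at most $d$, with $K_{ij}\ge0$ for $i<j$, has a principal submatrix of order at least $2^{-q}N$ whose $\gamma_2$-norm is at most $\gamma_2(K)/2$.

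**Proof.** Let $k\ge2$ be an integer and $q=160k$. Suppose that the conclusion fails for $K$, normalized by $\gamma_2(K)=1$. We shall bound $k$ in terms of $d$. Principal submatrices of order one vanish, so $N>2^q$.

Take $K_{ij}=a_i^Tb_j$ with $|a_i|,|b_j|\le1$. Put $y_i=(a_i,b_i)/\sqrt2$ and $J(a,b)=(b,-a)$. Then $|y_i|\le1$, the matrix $J$ is orthogonal and skew-symmetric, and $K_{ij}=y_i^TJy_j$.

For a positive semidefinite matrix $A$, let $s(A)$ be the trace norm of $A^{1/2}JA^{1/2}$. It equals the trace norm of $U^TJU$ whenever $A=UU^T$. The trace norm of a block matrix is at least the sum of those of its diagonal blocks. Taking $U=(A_1^{1/2},A_2^{1/2})$ therefore shows that $s$ is superadditive. Being homogeneous, it is concave.

*Step 1: an entropy bound.* For a probability vector ν, let $\mathcal E(\nu)=\sum_i\nu_i\ln(N\nu_i)\ge0$. Let $\bar y$ and Σ be the mean and covariance of the $y_i$ under ν. We claim that

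$$\mathcal E(\nu)\le6k\quad\Longrightarrow\quad s(\Sigma)>1/16.\tag{10}$$

Suppose that $s(\Sigma)\le1/16$. Write $K_{ij}=K'_{ij}+z_j-z_i$, where $K'_{ij}=(y_i-\bar y)^TJ(y_j-\bar y)$ and $z_i=\bar y^TJy_i\in[-1,1]$. The matrix $(\sqrt{\nu_i\nu_j}K'_{ij})$ has trace norm $s(\Sigma)$. Its singular value decomposition gives $K'_{ij}=(a'_i)^Tb'_j$ on the support of ν, with $\sum_i\nu_i(|a'_i|^2+|b'_i|^2)\le1/8$.

The indices with $|a'_i|^2+|b'_i|^2\le1/4$ have mass at least $1/2$. Among them is a set Λ of mass at least $1/16$ on which $z_i$ ranges over an interval of length $1/4$. The principal submatrix of $K$ on Λ has $\gamma_2$-norm at most $\frac14+\frac18+\frac18$. Hence $|\Lambda|<2^{-q}N$, and the log-sum inequality gives

$$\mathcal E(\nu)\ge\nu(\Lambda)\ln(N/|\Lambda|)-\ln2>(10k-1)\ln2>6k.$$

This proves (10).

*Step 2: Gaussian tilts.* Split the indices into $M=2^k$ consecutive blocks, each of size at least $N/(2M)$, labelled $I=1,\dots,M$. Let $\nu_{I,z}$ be the probability vector on block $I$ proportional to $\exp(\sqrt k\,z^Ty_i)$. Denote its mean and covariance by $F_I(z)$ and $\Sigma_I(z)$. Then $|F_I|\le1$, and the Jacobian of $F_I$ is $\sqrt k\,\Sigma_I$.

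Let $Z$ be a standard Gaussian vector and $A_I=\mathbb E\,\Sigma_I(Z)$, so that $\operatorname{tr}A_I\le1$. Jensen's inequality and Gaussian integration by parts give

$$\mathbb E\,\mathcal E(\nu_{I,Z})\le\ln(2M)+\sqrt k\,\mathbb E\,Z^TF_I(Z)=\ln(2M)+k\operatorname{tr}A_I\le3k.$$

By Markov's inequality, (10) and concavity, $s(A_I)\ge1/32$.

The numbers $\kappa_{II'}=\operatorname{tr}(A_IJA_{I'}J^T)$ are symmetric in $I,I'$ and lie in $[0,1]$. Let $A$ be the sum of the $A_I$ over any ℓ blocks. The range of $A$ lies in the span of the $y_i$, so $A^{1/2}JA^{1/2}$ has rank at most $d$. Summing over these blocks, we get

$$\sum_{I,I'}\kappa_{II'}=\|A^{1/2}JA^{1/2}\|_{HS}^2\ge\frac{s(A)^2}d\ge\frac{\ell^2}{1024d}.$$

If $\ell\ge2048d$, the terms with $I<I'$ therefore contribute at least $\ell^2/(4096d)$. Divide by ℓ and add over all dyadic intervals of labels of such lengths. Each pair $I<I'$ receives total weight at most $2/(I'-I)$. Hence

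$$\sum_{1\le I<I'\le M}\frac{\kappa_{II'}}{I'-I}\ge\frac{M\,(k-\log_2(2048d))}{8192d}.\tag{11}$$

*Step 3: the opposite estimate.* Put $G_I(z)=JF_I(J^Tz)$. Let $Z'$ be an independent copy of $Z$. For $\tau\in[-1,1]$, put

$$Z_\tau=\tau Z+\sqrt{1-\tau^2}\,Z',\qquad P_{II'}(\tau)=\mathbb E\,F_I(Z)^TG_{I'}(Z_\tau).$$

This is an average of entries $K_{ij}$ with $i$ in block $I$ and $j$ in block $I'$. So it is nonnegative for $I<I'$ and nonpositive for $I>I'$. By Hilbert's inequality, the matrix with off-diagonal entries $1/(I'-I)$ and zero diagonal has norm at most π. Since $P_{II'}(1)$ is the $L^2$ inner product of $F_I$ and $G_{I'}$,

$$\sum_{I<I'}\frac{P_{II'}(1)}{I'-I}\le\sum_{I\ne I'}\frac{P_{II'}(1)}{I'-I}\le\pi M.\tag{12}$$

Fix $I<I'$ and write $P=P_{II'}$. Gaussian integration by parts gives

$$P'(\tau)=k\,\mathbb E\operatorname{tr}\big(\Sigma_I(Z)\,J\,\Sigma_{I'}(J^TZ_\tau)\,J^T\big)\ge0.$$

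Thus $0\le P\le P(1)$ and $P'(0)=k\kappa_{II'}$. By the Hermite expansions of $F_I$ and $G_{I'}$ and the Cauchy-Schwarz inequality, $P$ is a power series whose coefficients have absolute sum at most 1. Its Taylor polynomial of degree $l=\lceil\log_2k\rceil$ is therefore bounded in absolute value by $P(1)+1/k$ on $[-\frac12,\frac12]$. Bernstein's inequality at the midpoint of this interval yields

$$k\kappa_{II'}\le2l\,\big(P_{II'}(1)+1/k\big).$$

Divide by $I'-I$ and sum. Using (11), (12) and $\sum_{I<I'}(I'-I)^{-1}\le Mk$, we obtain

$$k\,(k-\log_2(2048d))\le16384(\pi+1)\,d\,\lceil\log_2k\rceil.$$

This is false when $k$ is the integer part of a sufficiently large absolute multiple of $\sqrt{d\ln d}$. ∎

**Theorem 3.** The threshold of every regular convex problem in $n$ variables has finite $p$-variation for $p\ge C_1\sqrt{n\ln(n+1)}$.

**Proof.** Let $d=2n+2$, and take $q$ from Lemma 4. Let $0<\varepsilon\le1$. Suppose that $\alpha_1<\beta_1\le\alpha_2<\dots<\beta_N$ and $|\bar\rho(\beta_i)-\bar\rho(\alpha_i)|\ge\varepsilon$ for all $i$.

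By (5), the maximum in Proposition 2 is attained within $\varepsilon/2$ on a fixed grid of at most $C\varepsilon^{-2}$ weights. Hence one weight θ satisfies $|\mu(\beta_i,\theta)-\mu(\alpha_i,\theta)|\ge\varepsilon/2$ for at least $c\varepsilon^2N$ indices. We keep only these. With $K$ from Lemma 3, we have $K(\alpha_i,\beta_i)\ge\delta$, where $\delta=c\varepsilon^2$.

The matrix $\bar K_{ij}=(X_{\alpha_i}+X_{\beta_i})^T(Y_{\alpha_j}+Y_{\beta_j})$ satisfies the hypotheses of Lemma 4, and $\gamma_2(\bar K)\le C$. Repeated application of that lemma gives a set of at least $c\varepsilon^{2q+2}N$ indices on which $|\bar K_{ij}|<\delta/d$.

For $i\ne j$, the four values of $K$ that make up $\bar K_{ij}$ have the same sign. So $|K(\alpha_i,\beta_j)|<\delta/d$ for distinct $i,j$ in this set. If the set contained $d+1$ indices, the matrix $(K(\alpha_i,\beta_j))$ on them would be strictly diagonally dominant. This is impossible, since its rank is at most $d$.

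Thus $N\le C\varepsilon^{-2q-2}$. As $\bar\rho$ is bounded, grouping the increments of a partition into dyadic size classes gives finite $p$-variation for every $p>2q+2$. ∎

**Corollary 1.** For every $n$, there is a regular invex problem in $n$ variables whose threshold is not the threshold of any regular convex problem in fewer than $c_0n^2/\ln(n+1)$ variables.

**Proof.** Let φ consist of tents of height $j^{-1/n}$ over the intervals $[2^{-j},2^{1-j}]$, $j\ge1$, with $\varphi(0)=0$. It is continuous and has finite $p$-variation exactly for $p>n$, so Theorem 2 realizes it. By Theorem 3, a convex realization in $n'$ variables requires $C_1\sqrt{n'\ln(n'+1)}>n$. ∎

Finally, we show that no exponent independent of the dimension suffices, even in the convex case.

**Theorem 4.** For every sufficiently large $n$, there is a regular convex problem in $n$ variables whose threshold has infinite $p$-variation for $1\le p\le c_1n^{1/3}$.

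**Proof.** *Step 1: affine functions.* We start from a known low-rank approximation (see [20]). Splitting pairs by their first differing binary digit shows that the matrix $(\operatorname{sign}(i-j))_{0\le i,j\le N}$ has $\gamma_2$-norm $O(\ln N)$. The Johnson-Lindenstrauss lemma then gives vectors $a_i,b_j$ in dimension $O(\ln^3N)$ such that

$$|e(i,j)-\operatorname{sign}(i-j)|\le1/4,\qquad\text{where } e(i,j)=a_i^Tb_j.$$

We may therefore take these vectors in $R^{n-1}$, with $\log_{32}N\ge c_1n^{1/3}$.

Let $\lambda=1/32$. Consider the finite words over $\{1,\dots,N\}$, including the empty one, and denote the length of σ by $|\sigma|$. Pad each word with zeros to a sequence $(\sigma_0,\sigma_1,\dots)$, and order these sequences lexicographically. Put

$$y_\sigma=\sum_{l\ge0}\lambda^lb_{\sigma_l},\qquad\ell_\sigma(y)=\sum_{j\ge0}\lambda^ja_{\sigma_j}^T\Big(y-\sum_{l<j}\lambda^lb_{\sigma_l}\Big).$$

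If σ and τ first differ at position $k$, then $k\le\min\{|\sigma|,|\tau|\}$ and $|\nabla\ell_\tau-\nabla\ell_\sigma|\le C\lambda^k$. Moreover, $(\ell_\tau-\ell_\sigma)(y_\sigma)$ equals

$$\sum_{k\le j\le l}\lambda^{j+l}\big(e(\tau_j,\sigma_l)-e(\sigma_j,\sigma_l)\big)+\sum_{k\le l<j}\lambda^{j+l}\big(e(\tau_j,\sigma_l)-e(\tau_j,\tau_l)\big).$$

The term $j=l=k$ has the sign of $\tau_k-\sigma_k$ and absolute value at least $\lambda^{2k}/2$. The other terms total at most $\frac52((1-\lambda)^{-2}-1)\lambda^{2k}\le\lambda^{2k}/4$ in absolute value. Hence

$$\operatorname{sign}(\tau_k-\sigma_k)\,(\ell_\tau-\ell_\sigma)(y_\sigma)\ge\lambda^{2k}/4.\tag{13}$$

*Step 2: smoothing.* For a nonempty family $\mathcal A$ of affine functions on $R^n$ with bounded coefficients, define the Moreau envelope

$$E[\mathcal A](x)=\inf_z\ \sup_{A\in\mathcal A}\Big\{A(z)+\frac{|\nabla A|^2}{2L}+\frac L2|x-z|^2\Big\}.$$

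It is convex, increases with $\mathcal A$ and lies above each $A\in\mathcal A$. Its gradient is $L$-Lipschitz and bounded by $\sup_{\mathcal A}|\nabla A|$. Suppose that $A\in\mathcal A$ satisfies

$$A(x)-A'(x)\ge|\nabla A-\nabla A'|^2/(2L)\qquad\text{for all }A'\in\mathcal A.\tag{14}$$

Then the choice $z=x-\nabla A/L$ gives $E[\mathcal A](x)=A(x)$, and so $\nabla E[\mathcal A](x)=\nabla A$.

*Step 3: the problem.* Write $x=(y,t)$ and $A^\pm_\sigma(x)=\ell_\sigma(y)\pm\lambda^{|\sigma|}t$. Choose $\delta_\sigma>0$ with $\sum_\sigma2\delta_\sigma=1$, and let $s_\sigma=\sum_{\tau<\sigma}2\delta_\tau$. For $0<\alpha<1$, put

$$\mathcal A^L_\alpha=\{A^-_\tau:s_\tau<\alpha\}\cup\{A^+_\tau:s_\tau+\delta_\tau<\alpha\},\qquad\mathcal A^R_\alpha=\{-\ell_\tau:s_\tau+2\delta_\tau>\alpha\}.$$

Both families are nonempty. The first increases with α and the second decreases. Let $r$ exceed all $|y_\sigma|$ and all $|\nabla A^\pm_\sigma|$, and let $\Theta(x)=\max\{0,|x|-r\}^2$. Define

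$$f^L_\alpha=E[\mathcal A^L_\alpha]+\Theta,\qquad f^R_\alpha=E[\mathcal A^R_\alpha]+2\Theta+C,\qquad g(x)=t+\max\{0,|x|-2r\}^2.$$

The envelopes have uniformly linear growth, so $f^L_\alpha\le f^R_\alpha$ for large $C$. Replace the endpoints by their left limits on $(0,1]$ and by their right limits at $0$. This preserves convexity and the Lipschitz bound on the gradients, and gives a regular convex problem. It changes nothing on the two open intervals considered next.

Let $s_\sigma<\alpha<s_\sigma+\delta_\sigma$. For $L$ large, independently of σ, (13) shows that (14) holds at $x=(y_\sigma,0)$ both for $A^-_\sigma\in\mathcal A^L_\alpha$ and for $-\ell_\sigma\in\mathcal A^R_\alpha$. At this point, $\nabla h_{\alpha,1/2}=-\frac12\lambda^{|\sigma|}e_n$, $g=0$ and $\nabla g=e_n$. Hence $\bar\rho(\alpha)\ge\lambda^{|\sigma|}/2$.

Let $s_\sigma+\delta_\sigma<\alpha<s_\sigma+2\delta_\sigma$. Then each $h_{\alpha,\theta}$ is convex, coercive and even in $t$, so it has an unconstrained minimizer with $t=0$. The envelopes have gradients bounded by $r$, so this minimizer has norm at most $2r$ and is feasible. Hence $\bar\rho(\alpha)=0$.

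The supremum of the sums in Definition 2 is thus at least $2^{-p}\sum_{k\ge0}(N\lambda^p)^k$. This series diverges for $p\le\log_{32}N$. ∎

## 7 Conclusions

Nestedness of the α-cuts does not make the exact penalty threshold monotone. Under (A1)-(A3), it forces finite $(n+1)$-variation, and every nonnegative admissible function of finite $p$-variation with $p<n+1$ occurs. For regular convex problems, the critical exponent equals $n+1$ when $n\le2$. For large $n$, it lies between $c_1n^{1/3}$ and $C_1\sqrt{n\ln(n+1)}$.

Three questions are not settled here. The first is which functions occur at the endpoint $p=n+1$. The second is the exact order of the convex exponent. The third concerns invexity with one kernel for all levels, as defined in [4]. That class contains the convex problems and is covered by Theorem 1. Its exponent is therefore $n+1$ for $n\le2$ and tends to infinity with $n$, but we have not determined it for $n\ge3$.
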